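# Leakage-Resolution Tradeoff for Adaptive Noisy Twenty Questions Estimation: Matching Achievability and Converse Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the noise in twenty questions estimation depends on the query size, adaptive querying can improve the decay rate of the resolution, but the queries then reveal the target to an eavesdropper. We determine the optimal decay rate under a constraint on this leakage. The result holds for every excess-resolution probability in $(0,1)$ and every finite-output channel that is Lipschitz in the query size and has positive non-adaptive rate. Leakage is the expected divergence of the eavesdropper's posterior from a uniform prior, for any convex divergence that obeys data processing. This covers mutual information, maximal leakage, information privacy and local differential privacy. At vanishing error probability, a bounded amount of mutual information buys nearly the whole benefit of adaptivity, whereas a fixed differential privacy budget buys none of it to first order. Under information privacy and regularity conditions on the channel, we also find the exact second-order term, both when the error probability vanishes at a suitable speed and when it is fixed and the budget is below a threshold. This term is positive and grows as the square root of the number of queries.

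## I. Introduction

In the twenty questions problem of Rényi [1] and Ulam [2], a questioner locates a target by asking an unreliable oracle whether it lies in chosen sets. In applications such as beam alignment, larger sets give noisier answers. Kaspi, Shayevitz and Javidi [3] showed that adaptive procedures then attain a higher resolution decay rate than non-adaptive ones, because they can move to small queries. Zhou and Hero [4] studied non-asymptotic performance, and Chiu and Javidi [5] gave adaptive procedures of low complexity.

Adaptivity has a cost in privacy. Suppose that a query of size $q$ is answered wrongly with probability $0.1+0.3q$. A non-adaptive procedure learns at most about $0.177$ nats per query, and its queries reveal nothing. An adaptive procedure can learn about $0.368$ nats per query, but anyone who sees its queries shrink around a point learns the target. Privacy against such an eavesdropper was introduced by Tsitsiklis, Xu and Xu [6] and developed in [7], [8] for comparison queries. Sun and Zhou [9] brought the question to arbitrary query sets with query-dependent noise. They proved an achievability bound whose leading term is given by the non-adaptive rate, and left the converse open.

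It has thus remained unknown how much must be revealed to obtain a given part of the benefit of adaptivity. We answer this for finite-output channels that are Lipschitz in the query size, with leakage measured under a uniform prior. First, we show that the queries of any accurate procedure determine a confidence set for the target, and that a faster procedure gives a smaller set (Theorem 1). Second, we match this converse with a two-stage procedure, which gives the optimal rate for a general class of leakage measures (Theorem 2). Third, for information privacy and regular channels, we find the exact second-order term in two regimes in which the budget does not improve the rate (Theorem 3).

## II. Problem Formulation

### Notation

Logarithms are natural, $[n]=\{1,\dots,n\}$, $[0:n]=\{0,\dots,n\}$ and $x^+=\max\{x,0\}$. The Lebesgue measure of $\mathcal A\subseteq[0,1)$ is $|\mathcal A|$. We write $H$ for binary entropy, $D(\cdot\|\cdot)$ for KL divergence, and $\varphi,\Phi$ for the standard normal density and distribution function. The Rényi divergence of order $1+\sigma$ is
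$$D_{1+\sigma}(P\|Q)=\frac1\sigma\log\sum_yP(y)^{1+\sigma}Q(y)^{-\sigma}.$$

### A. Twenty Questions Estimation with an Eavesdropper

The target is $S\in[0,1)$. At time $i$, the questioner chooses a measurable query $\mathcal A_i\subseteq[0,1)$ using the past responses and a private random seed. Put $X_i=\mathbb 1(S\in\mathcal A_i)$ and $q_i=|\mathcal A_i|$. The response $Y_i$ lies in a finite alphabet and has conditional law $W_{q_i}(\cdot|X_i)$. We assume throughout that each $W_q(y|x)$ is Lipschitz in $q\in[0,1]$.

At a stopping time $\tau$, the questioner outputs an estimate $\hat S$. The eavesdropper knows the procedure and sees the transcript $T=(\tau,\mathcal A_1,\dots,\mathcal A_\tau)$.

Privacy is evaluated for uniform $S$. Given the seed, $T$ takes countably many values, so the posterior $P_{S|T}$ has a density, denoted $\lambda_T$.

### B. Definition of Private Query Procedure

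A *leakage measure* is a map $\mathsf D(\mu\|\nu)\in[0,\infty]$ on pairs of probability measures that vanishes when $\mu=\nu$, is convex in $\mu$, and does not increase when one Markov kernel is applied to both arguments. The leakage of a procedure is $\mathbb E[\mathsf D(P_{S|T}\|P_S)]$.

KL divergence gives the mutual information $I(S;T)$, and every other $f$-divergence is allowed. The choice $\operatorname{ess\,sup}(d\mu/d\nu)-1$ gives an increasing function of maximal leakage [10]. Measures with values in $\{0,\infty\}$ give almost sure constraints, including:

- $\xi$-pointwise maximal leakage [11]: $\lambda_T\le e^\xi$;
- $\xi$-information privacy [12]: $e^{-\xi}\le\lambda_T\le e^\xi$;
- $\xi$-local differential privacy [13]: $\operatorname{ess\,sup}\lambda_T\le e^\xi\operatorname{ess\,inf}\lambda_T$.

**Definition 1.** Fix $\mathsf D$ and $B\in[0,\infty)$. An $(N,B,\delta,\varepsilon)$-private query procedure has leakage at most $B$ and satisfies $\mathbb E[\tau]\le N$ and $\Pr\{|\hat S-S|>\delta\}\le\varepsilon$ under every density of $S$.

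Let $\delta^*(N,B,\varepsilon)$ be the infimum of $\delta$ over such procedures. Let $\delta^*_{\rm f}(N,B,\varepsilon)$ be the infimum when $\tau\le N$ is required surely.

The constraint of [9] at level $L\in\mathbb N$ asks that every estimate $\tilde S$ computed from $T$ satisfy
$$\Pr\Big\{|\tilde S-S|\le\frac{2j-1}{2L}\Big\}\le\frac{2j-1}{L},\qquad j\in\mathbb N.\tag{1}$$
We read (1) with the uniform prior, since a concentrated prior violates it before any query is posed.

## III. Main Results

### A. Preliminaries

Let $Q_{p,q}$ be the output law of $W_q$ for a $\mathrm{Bern}(p)$ input. Let $\imath_{p,q}(x;y)=\log\frac{W_q(y|x)}{Q_{p,q}(y)}$, and let $I(p,q)$ be its mean. For $g\in[0,1]$, define
$$C(g):=\max_{p,r\in[0,1]}I\big(p,\;gp+(1-g)r\big).\tag{2}$$
This is the rate of a search inside a set of measure $g$, when each query covers a fraction $p$ of the set and a fraction $r$ of its complement. Equivalently, $C(g)$ is the maximum of $I(p,q)$ over $q\in[0,1]$ and $p$ in
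$$\mathcal P(g,q):=\{p\in[0,1]:gp\le q,\ g(1-p)\le1-q\}.$$
The function $C(\cdot)$ is non-increasing, and changes by $O(\eta\log(1/\eta))$ when $g$ changes by at most $\eta\le1/2$. Its endpoints are the non-adaptive rate $C:=C(1)=\max_qI(q,q)$ and the adaptive rate $C(0)$. We assume $C>0$.

Put $\psi(\beta,g):=\mathsf D(\mathrm{Bern}(\beta)\|\mathrm{Bern}(g))$. Let $\kappa(g):=1/C(g)$ for $g>0$, and $\kappa(0):=0$. A random pair $(g,\beta)$ is *$\varepsilon$-admissible* if $0\le g\le\beta\le1$, if $\beta=0$ whenever $g=0$, and if
$$\mathbb E[\beta]\ge1-\varepsilon,\qquad\mathbb E[\psi(\beta,g)]\le B.$$
Here $g$ and $\beta$ represent the size and the coverage probability of a confidence set. Define
$$\frac1{R(B,\varepsilon)}:=\inf_{\varepsilon\text{-admissible}}\mathbb E[\kappa(g)],\qquad g_*(B,\varepsilon):=\inf\{g\in(0,1-\varepsilon]:\psi(1-\varepsilon,g)\le B\}.\tag{3}$$
Note that $C\le C(g_*)\le R\le C(0)/(1-\varepsilon)$.

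### B. Our Two-Stage Private Query Procedure

Fix integers $M,L$. Give each $s\in[0,1)$ a *message* $m(s)=\lfloor Ms\rfloor$ and a *cell* $z(s)=\lfloor NLMs\rfloor\bmod N$.

The questioner first draws an admissible pair $(g,\beta)$. If $g=0$, it stops at time zero, as in [14]. Otherwise, the first stage estimates $z(S)$ with $O(\log^2N)$ fixed queries. From the estimate, the questioner draws a union $\mathcal G$ of $\lceil gN\rceil$ cells that contains $S$ with probability about $\beta$. This is a cyclic version of the subset selection mechanism [15]. The draw is corrected for estimation errors, so that the law of $\mathcal G$ given $S$ is exactly the intended one.

The second stage searches for $m(S)$ inside $\mathcal G$ with a fixed-length code of rate close to $C(g)$. It runs to the end whether or not $S\in\mathcal G$, so it reveals nothing further.

### C. Results, Discussions and Numerical Illustrations

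The first theorem is an attack that applies to every procedure.

**Theorem 1.** *Fix $\delta>0$, $k\in\mathbb N$, $\sigma\in(0,1]$ and $\eta\in(0,1)$. Let $S$ be uniform and let $\tau<\infty$ almost surely. There is a set $\mathcal G\subseteq[0,1)$, determined by $T$, such that*
$$\Pr\{|\hat S-S|\le\delta,\ S\notin\mathcal G\}\le2(k+1)\eta,\tag{4}$$
*and, whenever $|\mathcal G|>0$,*
$$\tau\Big[C\Big(\frac{\lfloor k|\mathcal G|\rfloor}{k}\Big)+3\sigma\Big]\ge\log\frac1{2\delta}-\Big(1+\frac1\sigma\Big)\log\frac1\eta.\tag{5}$$

The set $\mathcal G$ consists of the locations that the observed queries are informative enough to resolve. The closest earlier idea is Xu's attack on comparison queries [7], which exploits the fact that an accurate learner must place many queries near the target.

**Theorem 2.** *For every $\varepsilon\in(0,1)$, every leakage measure and every $B\in[0,\infty)$,*
$$-\log\delta^*(N,B,\varepsilon)=NR(B,\varepsilon)+O\big(\sqrt{N\log N}\big),\tag{6}$$
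$$-\log\delta^*_{\rm f}(N,B,\varepsilon)=NC\big(g_*(B,\varepsilon)\big)+O\big(\sqrt{N\log N}\big).\tag{7}$$
*The implied constants depend only on the channel and $\varepsilon$. Both statements remain true if (1) is also imposed, for any $L$.*

**Corollary 1.**

1. *Under $\xi$-pointwise maximal leakage, $R=C(e^{-\xi})/(1-\varepsilon)$ and $g_*=(1-\varepsilon)e^{-\xi}$.*
2. *Under $\xi$-local differential privacy, $g_*=(1-\varepsilon)/(1-\varepsilon+\varepsilon e^\xi)$. Let $\varepsilon\to0$, with $\xi$ allowed to vary. Both $R$ and $C(g_*)$ tend to $C$ if $\varepsilon e^\xi\to0$, and to $C(0)$ if $\varepsilon e^\xi\to\infty$.*
3. *Under $I(S;T)\le B$, as $\varepsilon\to0$, we have $C(g_*)\to C(e^{-B})$ and $R\to1/\check\kappa(B)$. Here $\check\kappa$ is the lower convex envelope of $b\mapsto1/C(e^{-b})$ on $[0,\infty)$.*

Part 1 with $\xi=0$ shows that the leading term $NC/(1-\varepsilon)$ of [9] is optimal under perfect privacy. Under (1) alone, that is, with $\mathsf D\equiv0$, the optimal rate is $C(0)/(1-\varepsilon)$. So the dependence of the rate on privacy appears only under stronger constraints than (1).

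The contrast between parts 2 and 3 arises because a higher rate requires some locations to be abandoned. Under differential privacy with a fixed budget, abandoning a positive fraction of locations causes a positive error probability. A query-by-query mutual information bound misses this. For the channel in Section I and $\xi=\log3$, such a bound is at least $I(\frac12,\frac14)\approx0.229$, while the true rate at vanishing error is about $0.177$.

Even with perfect privacy, (7) gives the rate $C(1-\varepsilon)$, which can exceed $C$. This uses randomized queries, unlike the setting of [4, Theorem 3]. It parallels the failure of the strong converse under a cost constraint averaged over the codebook; see [16].

We next consider second-order asymptotics. Put $D_x(q):=D(W_q(\cdot|x)\|Q_{q,q})$. Call the channel *regular* if:

- all $W_q(y|x)$ are positive;
- $q\mapsto I(q,q)$ has a unique maximizer $p^*$;
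- $d:=D_1(p^*)-D_0(p^*)\ne0$.

The last condition says that $\mathrm{Bern}(p^*)$ is not capacity-achieving for the fixed channel $W_{p^*}$, so it excludes query-independent noise. Define
$$V:=\mathbb E\big[\mathrm{Var}[\imath_{p^*,p^*}(X;Y)\mid X]\big],\qquad\rho(\xi):=2\sinh(\xi)\,\varphi\Big(\Phi^{-1}\Big(\frac1{1+e^\xi}\Big)\Big),$$
where $X\sim\mathrm{Bern}(p^*)$ and $Y$ is the output of $W_{p^*}$. Finally, let $\beta_\xi(g):=\min\{e^\xi g,\,1-e^{-\xi}(1-g)\}$ and
$$\xi_0:=\sup\{\xi\ge0:\beta_\xi(g)C(g)\le C\text{ for all }g\in[0,1]\}.$$

**Theorem 3.** *Consider a regular channel and $\xi$-information privacy with fixed $\xi>0$.*

*(a) If $1/N\le\varepsilon=o(N^{-1/2})$, then both $-\log\delta^*$ and $-\log\delta^*_{\rm f}$ equal*
$$NC+\rho(\xi)\sqrt{NV}+o(\sqrt N).$$

*(b) The threshold $\xi_0$ is positive. If $\varepsilon\in(0,1)$ is fixed and $\xi<\xi_0$, then*
$$-\log\delta^*=\frac{NC}{1-\varepsilon}+\rho(\xi)\sqrt{\frac{NV}{1-\varepsilon}}+o(\sqrt N).$$
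*If instead $\xi>\xi_0$, the first-order rate $R$ exceeds $C/(1-\varepsilon)$.*

The dispersion $V$ therefore helps the questioner, even with a fixed number of queries and vanishing error. By comparison, variable-length feedback codes over a fixed positive channel have a negative logarithmic second-order term at fixed error probability [17].

To achieve Theorem 3, each cell switches from one code to another at its own time. The true cell switches when decoding succeeds. The other cells are decoys, in the spirit of the replicated searches of [6], [9], and switch slightly earlier on average. Query size is then transferred between cells so that all finish together. This last step is related to feedback power control under an expected power constraint [18].

Since $\xi/2$-information privacy implies $\xi$-local differential privacy, which implies $\xi$-information privacy, part (a) also applies as a pair of bounds to differential privacy. There the coefficient of $\sqrt{NV}$ lies asymptotically between $\rho(\xi/2)$ and $\rho(\xi)$.

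For the binary symmetric channel with crossover probability $0.1+0.3q$, numerical evaluation of (2) gives the following fixed-length rates at vanishing error.

| Leakage $I(S;T)$, bits | 0 | 1 | 2 | 3 | 4 | $\infty$ |
|---|---|---|---|---|---|---|
| Rate, nats per query | 0.177 | 0.245 | 0.297 | 0.330 | 0.348 | 0.368 |

Four leaked bits in total recover about 90% of the benefit of adaptivity. For this channel, $p^*\approx0.28$, $V\approx0.27$ and $\xi_0\approx0.55$.

## IV. Conclusion

We determined the optimal resolution decay rate of twenty questions estimation with query-dependent noise under general leakage constraints. To first order, it is optimal to release a private confidence set and search it non-adaptively. For regular channels under information privacy, we also found the second-order term in the two regimes of Theorem 3. That term remains open for fixed $\varepsilon$ and $\xi\ge\xi_0$, as does its exact value under differential privacy.

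## References

[1] A. Rényi, "On a problem of information theory," *MTA Mat. Kut. Int. Közl.*, 1961.

[2] S. M. Ulam, *Adventures of a Mathematician*. Scribner, 1976.

[3] Y. Kaspi, O. Shayevitz, and T. Javidi, "Searching with measurement dependent noise," *IEEE Trans. Inf. Theory*, 2018.

[4] L. Zhou and A. Hero, "Resolution limits for the noisy non-adaptive 20 questions problem," *IEEE Trans. Inf. Theory*, 2021.

[5] S.-E. Chiu and T. Javidi, "Low complexity sequential search with size-dependent measurement noise," *IEEE Trans. Inf. Theory*, 2021.

[6] J. N. Tsitsiklis, K. Xu, and Z. Xu, "Private sequential learning," in *COLT*, 2018.

[7] K. Xu, "Query complexity of Bayesian private learning," in *NeurIPS*, 2018.

[8] J. Xu, K. Xu, and D. Yang, "Optimal query complexity for private sequential learning against eavesdropping," in *AISTATS*, 2021.

[9] C. Sun and L. Zhou, "Privacy-resolution tradeoff for adaptive noisy twenty questions estimation," arXiv:2601.16825, 2026.

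[10] I. Issa, A. B. Wagner, and S. Kamath, "An operational approach to information leakage," *IEEE Trans. Inf. Theory*, 2020.

[11] S. Saeidian, G. Cervia, T. J. Oechtering, and M. Skoglund, "Pointwise maximal leakage," *IEEE Trans. Inf. Theory*, 2023.

[12] F. du Pin Calmon and N. Fawaz, "Privacy against statistical inference," in *Allerton*, 2012.

[13] S. P. Kasiviswanathan, H. K. Lee, K. Nissim, S. Raskhodnikova, and A. Smith, "What can we learn privately?" *SIAM J. Comput.*, 2011.

[14] Y. Polyanskiy, H. V. Poor, and S. Verdú, "Feedback in the non-asymptotic regime," *IEEE Trans. Inf. Theory*, 2011.

[15] M. Ye and A. Barg, "Optimal schemes for discrete distribution estimation under locally differential privacy," *IEEE Trans. Inf. Theory*, 2018.

[16] V. Kostina and S. Verdú, "Channels with cost constraints: Strong converse and dispersion," *IEEE Trans. Inf. Theory*, 2015.

[17] R. C. Yavas, "A tight second-order converse bound for variable-length feedback codes," arXiv:2609.11368, 2026.

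[18] L. V. Truong, S. L. Fong, and V. Y. F. Tan, "On Gaussian channels with feedback under expected power constraints and with non-vanishing error probabilities," *IEEE Trans. Inf. Theory*, 2017.

[19] B. Nakiboğlu, "The Augustin capacity and center," *Probl. Inf. Transm.*, 2019.

[20] P. Hall and C. C. Heyde, *Martingale Limit Theory and Its Application*. Academic Press, 1980.

## Appendix

### A. Proof of the Non-Asymptotic Bound (Theorem 1)

Let $X\sim\mathrm{Bern}(p)$, let $Y$ be the output of $W_q$, and put $\imath=\imath_{p,q}(X;Y)$. Since $e^{\imath}\le1/P_X(X)$, we have $\mathbb E[e^{\imath}]\le2$. Also $\mathbb E[e^{-\imath}]\le1$. For $|\sigma|\le1$, the bound $e^{\sigma u}\le1+\sigma u+\sigma^2(e^{|u|}-1)$ and Jensen's inequality give
$$\sum_xP_X(x)\log\mathbb E[e^{\sigma\imath}\mid X=x]\le\sigma I(p,q)+2\sigma^2.\tag{8}$$

The next lemma constructs an approximate Augustin center; see [19] for this notion.

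**Lemma 1.** *Fix $\sigma\in(0,1]$ and $\gamma\in[0,1]$. There are strictly positive laws $Q^\gamma_q$, measurable in $q$, such that for all $p\in\mathcal P(\gamma,q)$,*
$$pD_{1+\sigma}(W_q(\cdot|1)\|Q_q^\gamma)+(1-p)D_{1+\sigma}(W_q(\cdot|0)\|Q_q^\gamma)\le C(\gamma)+3\sigma.$$

*Proof.* Let $F(p,Q)$ be the left side with a positive law $Q$ in place of $Q_q^\gamma$. It is continuous, affine in $p$ and convex in $Q$. For $p\in\mathcal P(\gamma,q)$, letting $Q\to Q_{p,q}$ and using (8) gives $\inf_QF(p,Q)\le C(\gamma)+2\sigma$. As $\mathcal P(\gamma,q)$ is a compact interval, Sion's minimax theorem gives $\inf_Q\max_pF\le C(\gamma)+2\sigma$. Take the first suitable $Q$ in a fixed list of the positive rational laws. ∎

For $\gamma\in\{0,1/k,\dots,1\}$, define
$$J_\gamma(s):=\sum_{i\le\tau}D_{1+\sigma}\big(W_{q_i}(\cdot|\mathbb 1(s\in\mathcal A_i))\,\big\|\,Q^\gamma_{q_i}\big),\qquad\Lambda_\gamma:=\sum_{i\le\tau}\log\frac{W_{q_i}(Y_i|X_i)}{Q^\gamma_{q_i}(Y_i)}.$$
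The functions $J_\gamma$ are determined by $T$. Let $\mathcal G$ be the set of $s$ for which every $J_\gamma(s)$ is at least the right side of (5).

If each $Y_i$ were drawn from $Q^\gamma_{q_i}$, the responses would be independent of $S$. The procedure would then stop with $|\hat S-S|\le\delta$ with probability at most $2\delta$. A change of measure gives
$$\Pr\Big\{|\hat S-S|\le\delta,\ \Lambda_\gamma\le\log\frac\eta{2\delta}\Big\}\le\eta.$$
Under the true law, $\exp(\sigma(\Lambda_\gamma-J_\gamma(S)))$ is the stopped value of a non-negative martingale of mean one. Hence
$$\Pr\{\Lambda_\gamma-J_\gamma(S)\ge\sigma^{-1}\log(1/\eta)\}\le\eta.$$
A union bound over $\gamma$ proves (4).

Now let $|\mathcal G|>0$ and $\gamma=\lfloor k|\mathcal G|\rfloor/k$. Since $\gamma\le|\mathcal G|$, each fraction $|\mathcal A_i\cap\mathcal G|/|\mathcal G|$ lies in $\mathcal P(\gamma,q_i)$. By Lemma 1, the average of $J_\gamma$ over $\mathcal G$ is at most $\tau(C(\gamma)+3\sigma)$. This proves (5). ∎

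### B. Proof of the First-Order Asymptotics (Theorem 2 and Corollary 1)

#### 1) Auxiliary results

**Lemma 2.** *If $0<g<\beta\le1$ and $d\mu/d\nu$ takes values in $[\frac{1-\beta}{1-g},\frac\beta g]$, then $\mathsf D(\mu\|\nu)\le\psi(\beta,g)$.*

*Proof.* Write $d\mu/d\nu=f\frac\beta g+(1-f)\frac{1-\beta}{1-g}$ with $0\le f\le1$. Integration gives $\int f\,d\nu=g$. The kernel that sends $1$ to $f\nu/g$ and $0$ to $(1-f)\nu/(1-g)$ maps $\mathrm{Bern}(g)$ to $\nu$ and $\mathrm{Bern}(\beta)$ to $\mu$. ∎

When $\beta=g$, we read the interval as $\{1\}$, and the conclusion is trivial.

We also need continuity in $\varepsilon$. Let $\varepsilon_2=(1-u)\varepsilon_1$ with $u\in(0,1)$. Replacing an $\varepsilon_1$-admissible pair by $(1,1)$ with probability $u$ makes it $\varepsilon_2$-admissible. Also, data processing gives $\psi(1-\varepsilon_2,g+u(1-g))\le\psi(1-\varepsilon_1,g)$. Therefore
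$$\frac1{R(B,\varepsilon_2)}\le\frac1{R(B,\varepsilon_1)}+\frac uC,\qquad g_*(B,\varepsilon_2)\le g_*(B,\varepsilon_1)+u.\tag{9}$$

**Lemma 3.** *Partition $[0,1)$ into $K\in[n,n^4]$ cells of equal measure, with $n$ large. There are $O(\log^2n)$ fixed queries, each a union of cells, that identify the cell of every target with error probability at most $n^{-9}$.*

*Proof.* Choose $q$ with $I(q,q)>0$. A uniformly random union of $\lfloor qK\rfloor$ cells separates two given cells with probability bounded away from zero. So some $O(\log n)$ such unions separate all pairs. The two rows of the channel are uniformly distinct for sizes near $q$, so it suffices to repeat each query $O(\log n)$ times. ∎

For the next lemma, split $[n]$ into $k$ consecutive segments. Let a composition $p_i$ and a *nominal size* $\bar q_i$ be constant on each segment, with $p_i$ times the segment length an integer. Put $\imath_t(x)=\sum_{i\le t}\imath_{p_i,\bar q_i}(x_i;Y_i)$. The *nominal channel* uses $W_{\bar q_i}$ at time $i$.

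**Lemma 4.** *Let $\alpha\in(0,1/2)$, $M\ge\alpha^{-2}\log(4n)$ and $\theta\ge\log(8M/\alpha^2)+k\log(n+1)$. There are $M$ binary codewords with the prescribed composition on every segment such that:*

1. *the fraction of codewords with a one in position $i$ is within $2\alpha$ of $p_i$;*
2. *when any codeword is sent over the nominal channel, the probability that some other codeword has $\max_t\imath_t\ge\theta$ is at most $\alpha$.*

*Proof.* Draw $2M$ independent uniform words with the prescribed compositions. The law of each is at most $(n+1)^k$ times $\prod_i\mathrm{Bern}(p_i)$. Under this product law, and for fixed responses, $e^{\imath_t}$ is a martingale of mean one. By the maximal inequality, the probability in part 2 has mean at most $2M(n+1)^ke^{-\theta}\le\alpha^2/4$.

Call a word bad if this probability exceeds $\alpha$. By Markov's inequality, with probability at least $1/2$ there are at most $\alpha M$ bad words. By Hoeffding's inequality, with probability above $1/2$ the first $M$ words have all column fractions within $\alpha$ of $p_i$. Fix an outcome with both properties, and replace the bad words among the first $M$ by good ones from the rest. ∎

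We use two further facts about these codes. First, over the nominal channel, let $\Sigma$ be the information density of the sent codeword summed over whole segments of total length $n_1$. Its mean is the corresponding sum of $I(p_i,\bar q_i)$, and (8) gives
$$\Pr\{|\Sigma-\mathbb E[\Sigma]|\ge x\}\le2e^{-x^2/(8n_1)},\qquad0\le x\le4n_1.\tag{10}$$
Second, suppose that all actual query sizes are within $2\alpha$ of the nominal ones. By the Lipschitz assumption, the responses can then be coupled to agree with those of the nominal channel except with probability $O(n\alpha)$.

#### 2) Converse

Put $\ell=\log(1/\delta)$. Apply Theorem 1 with $k=N$, $\eta=N^{-2}$ and $\sigma=\sqrt{(\log N)/N}$. The right side of (4) is at most $4/N$. For a constant $c$, whenever $|\mathcal G|>0$,
$$\tau\,[C(|\mathcal G|)+c\sigma]\ge\ell-c\sqrt{N\log N}.\tag{11}$$
We may assume that the right side is positive.

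Let $g=|\mathcal G|$ and $\beta=\max\{g,\Pr\{S\in\mathcal G\mid T\}\}$. If $g=0$, then $\beta=0$, because the posterior has a density. Data processing gives $\psi(\beta,g)\le\mathsf D(P_{S|T}\|P_S)$. So $(g,\beta)$ is $\varepsilon'$-admissible with $\varepsilon'=\varepsilon+4/N$. By (11),
$$N(1+c\sigma/C)\ge\big(\ell-c\sqrt{N\log N}\big)\,\mathbb E[\kappa(g)].$$
Together with (9), this proves the upper bound in (6).

Suppose now that $\tau\le N$, and let $\gamma=\operatorname{ess\,sup}g>0$. By (11), $\ell\le NC(\gamma)+O(\sqrt{N\log N})$. Lemma 2 gives $\psi(\max\{\beta,\gamma\},\gamma)\le\psi(\beta,g)$. By convexity, $\psi(\bar\beta,\gamma)\le B$ for $\bar\beta=\mathbb E[\max\{\beta,\gamma\}]\ge1-\varepsilon'$. Thus either $\gamma>1-\varepsilon'$, or $\psi(1-\varepsilon',\gamma)\le B$ by Lemma 2. In both cases $\gamma\ge g_*(B,\varepsilon')$, and (9) proves the upper bound in (7).

#### 3) Achievability

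Let $\varepsilon'=\varepsilon-2/N$. Choose an $\varepsilon'$-admissible pair with $\mathbb E[\kappa(g)]\le1/R(B,\varepsilon')+1/N$. By Carathéodory's theorem, it can be taken to have finitely many values. Draw the pair independently of $S$, and stop if $g=0$. Otherwise put $g'=\lceil gN\rceil/N$ and $\beta'=\max\{\beta,g'\}$.

**First stage.** For $a\in\mathbb Z_N$, let $\mathcal D_a=\{a,\dots,a+g'N-1\}\subseteq\mathbb Z_N$. Let $\lambda_a(z)$ equal $\beta'/g'$ on $\mathcal D_a$ and $(1-\beta')/(1-g')$ elsewhere. The matrix
$$\Pi(z,a):=\frac1N\Big[\Big(1-\frac1N\Big)\lambda_a(z)+\frac1N\Big]$$
is doubly stochastic, with entries at least $N^{-2}$.

Estimate $z(S)$ by $\hat z$ using Lemma 3, and let $P(z,\hat z)$ be the transition matrix of this estimate. It is within $2N^{-9}$ of the identity in the maximum row sum norm. Hence $P^{-1}\Pi$ has unit row sums and entries within $4N^{-9}$ of those of $\Pi$, so it is stochastic. Draw $a$ from row $\hat z$ of $P^{-1}\Pi$. Then, exactly,
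$$\Pr\{a\mid S=s,g,\beta\}=\Pi(z(s),a).$$
Put $\mathcal G=\{s:z(s)\in\mathcal D_a\}$.

**Second stage.** Let $(p,r)$ attain $C(g')$, and let $\log M=\Theta(N)$. Use Lemma 4 with one segment of length $n$, with $p$ rounded to a multiple of $1/n$, nominal size $g'p+(1-g')r$, and $\alpha=N^{-3}$. Fix a set $\mathcal H$ disjoint from $\mathcal G$ with $|\mathcal H|=(1-g')r$. Pose the queries
$$\{s\in\mathcal G:x_i(m(s))=1\}\cup\mathcal H,\qquad i\in[n].$$
Since $m(s)$ and $z(s)$ are independent under Lebesgue measure, these queries have sizes within $2\alpha$ of the nominal size. By Lemma 4 and (10), there is a length
$$n=\kappa(g)\log M+O(\sqrt{N\log N})$$
for which threshold decoding finds $m(s)$ with error probability at most $1/N$ for every $s\in\mathcal G$.

**Accuracy and number of queries.** Given $(g,\beta)$, each target lies in $\mathcal G$ with probability at least $\beta-1/N$. So the excess-resolution probability at $\delta=1/M$ is at most $\varepsilon'+2/N=\varepsilon$. By (9), the condition $\mathbb E[\tau]\le N$ holds for every target with $\log M=NR(B,\varepsilon)-O(\sqrt{N\log N})$. For (7), use instead a constant admissible pair $(g,1-\varepsilon')$ with $g\le g_*(B,\varepsilon')+1/N$.

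**Privacy.** The transcript is a function of $(g,\beta,a)$. Given this triple, the posterior density is $N\Pi(z(s),a)$, or $1$ if $g=0$. It lies in the interval of Lemma 2 for $(\beta,g)$. By that lemma and convexity, the leakage is at most $\mathbb E[\psi(\beta,g)]\le B$. The posterior density is also $1/L$-periodic, which gives (1). ∎

#### 4) Proof of Corollary 1

The values of $g_*$ in parts 1 and 2 follow directly from (3).

For part 1, we first show that $gC(g)$ is non-decreasing. If $g<g'$ and $q=gp+(1-g)r$, then $p'=(gp+(g'-g)r)/g'$ lies in $\mathcal P(g',q)$, and concavity gives $g'I(p',q)\ge gI(p,q)$. Since $\beta\le\min\{1,e^\xi g\}$, it follows that $\beta C(g)\le C(e^{-\xi})$. Hence $\mathbb E[\kappa(g)]\ge(1-\varepsilon)/C(e^{-\xi})$. A mixture of $(e^{-\xi},1)$ and $(0,0)$ attains this bound.

For part 2, the constraint gives $1-g\le e^\xi(1-\beta)$, so $\mathbb E[1-g]\le\varepsilon e^\xi$. If this tends to zero, then $R\to C$. If $\varepsilon e^\xi\to\infty$, then $g_*\to0$. The inequalities after (3) give the remaining limits.

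For part 3, let $\varepsilon\le1/2$ and $B_\varepsilon=(B+H(\varepsilon))/(1-\varepsilon)$. Since $\psi(\beta,g)\ge\beta\log(1/g)-H(\beta)$, admissibility gives $\mathbb E[\beta\log(1/g)]\le B+H(\varepsilon)$. The function $\check\kappa$ is bounded and convex on $[0,\infty)$, hence non-increasing. It is continuous, including at zero by Markov's inequality. Jensen's inequality with weights $\beta$, together with the choice of pairs having $\beta=1$, gives
$$(1-\varepsilon)\check\kappa(B_\varepsilon)\le1/R\le\check\kappa(B).$$
The same lower bound on $\psi$, with Lemma 2, gives $e^{-B_\varepsilon}\le g_*\le e^{-B}$. Let $\varepsilon\to0$. ∎

### C. Proof of the Second-Order Asymptotics (Theorem 3)

For a regular channel, information densities are bounded, and $I$, $D_x$ and $C(\cdot)$ are Lipschitz. Also
$$D_x(p^*)=C+d(x-p^*),\qquad I(p^*+u,p^*)=C+du+O(u^2).\tag{12}$$
Let $x_\xi=\Phi^{-1}(e^\xi/(1+e^\xi))$. Let $w_\xi(x)$ equal $e^\xi$ for $x>x_\xi$ and $e^{-\xi}$ otherwise. For a standard normal $\zeta$, direct integration gives
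$$\mathbb E[w_\xi(\zeta)]=1,\qquad\mathbb E[\zeta w_\xi(\zeta)]=\rho(\xi).\tag{13}$$

#### 1) The threshold

Let $\vartheta=C^{-1}\max_q[I(q,q)-\min_xD_x(q)]$. Both $D_x(p^*)$ are positive, so $\vartheta<1$. If $q=gp+(1-g)r$, the bound $I(p,q)\le pD_1(q)+(1-p)D_0(q)$ gives
$$gI(p,q)\le I(q,q)-(1-g)\min_xD_x(q)\le C\,[g+(1-g)\vartheta].$$
Moreover, $\beta_\xi(g)[g+(1-g)e^{-2\xi}]\le g$. Thus $\beta_\xi(g)C(g)\le C$ whenever $e^{-2\xi}\ge\vartheta$, and so $\xi_0>0$.

If $\xi>\xi_0$, some $g>0$ has $\kappa(g)<\beta_\xi(g)/C$. Give $(g,\beta_\xi(g))$ a small weight, and mix it with $(1,1)$ and $(0,0)$ so that $\mathbb E[\beta]=1-\varepsilon$. This shows that $R>C/(1-\varepsilon)$.

If $\xi<\xi_0$, choose $\xi'\in(\xi,\xi_0)$. Then $C/C(g)\ge\max\{\beta_{\xi'}(g),C/C(0)\}$. Also, $\beta_{\xi'}(g)-\beta_\xi(g)$ is at least a positive constant times $\min\{g,1-g\}$. Hence, for some $c>0$,
$$C/C(g)\ge\beta_\xi(g)+3c(1-g),\qquad g\in[0,1].\tag{14}$$

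#### 2) Converse

Let $S$ be uniform and $n=N/(1-\varepsilon)$. In case (a), $n=N+o(\sqrt N)$. It suffices to consider procedures with $\ell:=\log(1/\delta)\ge nC$. Theorem 2 gives $\ell=O(N)$.

Put $\omega=1/\lambda_T(S)\in[e^{-\xi},e^\xi]$, so that $\mathbb E[\omega f(T,S)\mid T]=\int_0^1f(T,s)\,ds$. Write
$$\sum_{i\le\tau}\imath_{q_i,q_i}(X_i;Y_i)=J+Z,\qquad J:=\sum_{i\le\tau}D_{X_i}(q_i)\ge0.$$
Here $Z$ is a stopped martingale with bounded increments, so $\mathbb E[Z^2]=O(N)$.

Let $\ell'=\ell-\log(2N)$, let $\mathcal G$ be the set in (11), and define
$$\mathcal E:=\{|\hat S-S|\le\delta,\ J+Z\ge\ell',\ S\in\mathcal G\}.$$
By (4) and the change of measure used in Appendix A, $\Pr\{\mathcal E\}\ge1-\varepsilon-5/N$. Define
$$\beta:=\Pr\{\mathcal E\mid T\},\qquad g:=\mathbb E[\omega\mathbb 1_{\mathcal E}\mid T],\qquad u:=\mathbb E[\omega\mathbb 1_{\mathcal E}Z\mid T].$$
Then $g\le|\mathcal G|$, $\beta\le\beta_\xi(g)$ and $\mathbb E[u^2]=O(N)$. Furthermore,
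$$g\ell'-u\le\mathbb E[\omega\mathbb 1_{\mathcal E}J\mid T]\le\mathbb E[\omega J\mid T]=\sum_{i\le\tau}I(q_i,q_i)\le C\tau.\tag{15}$$

**Step 1: reduction to $\mathbb E[u]$.** We claim that
$$(1-\varepsilon)\ell\le NC+\mathbb E[u]+o(\sqrt N),\qquad\mathbb E|g-\mathbb 1_{\mathcal E}|\to0,\qquad\Pr\{\mathcal E\}=1-\varepsilon+o(1).\tag{16}$$
In case (a), this follows from (15), because $\mathbb E[1-g]\le e^\xi\Pr\{\mathcal E^{\rm c}\}=o(N^{-1/2})$.

In case (b), suppose that $g>0$ and put $p_i=\mathbb E[\omega\mathbb 1_{\mathcal E}X_i\mid T]/g$. Then $p_i\in\mathcal P(g,q_i)$, and hence $|p_i-q_i|\le1-g$. For a constant $c_1$,
$$\mathbb E[\omega\mathbb 1_{\mathcal E}J\mid T]=g\sum_{i\le\tau}\big[I(p_i,q_i)+D(Q_{p_i,q_i}\|Q_{q_i,q_i})\big]\le g\tau\,[C(g)+c_1(1-g)^2].$$
Combine this with the first inequality of (15) and with (14). There are constants $g_0<1$ and $c_2$ such that, for $g\ge g_0$,
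$$C\tau\ge\ell'\beta+2c\ell'(1-g)-u-c_2(1-g)|u|.\tag{17}$$
For $0<g<g_0$, (11) and $g\le|\mathcal G|$ give $C\tau\ge(1-o(1))\ell'C/C(g)$. By (14), inequality (17) then holds in this range too, for large $N$, provided $c_2\ge1/(1-g_0)$. For $g=0$, we have $\beta=u=0$.

Put $\Delta=(1-g)\mathbb 1(g>0)$. By Cauchy–Schwarz,
$$c_2\mathbb E[\Delta|u|]=O\big(\sqrt{N\mathbb E[\Delta]}\big)\le c\ell'\mathbb E[\Delta]+O(1).$$
Taking expectations therefore gives
$$\ell'\Pr\{\mathcal E\}+c\ell'\mathbb E[\Delta]\le NC+\mathbb E[u]+O(1).$$
This proves the first part of (16). Since $\ell\ge nC$, it also proves the third part and shows that $\mathbb E[\Delta]\to0$. The second part follows from
$$\mathbb E|g-\mathbb 1_{\mathcal E}|=\mathbb E[\beta(1-g)+(1-\beta)g]\le2e^\xi\,\mathbb E[\Delta].$$

**Step 2: the variance of $Z$.** By (16), the left side of (15) has mean at least $NC-o(N)$. The right side has mean at most $NC$. So every inequality in (15) is tight up to $o(N)$ in mean. As $\omega\ge e^{-\xi}$, the same holds for the pointwise inequality $\mathbb 1_{\mathcal E}(\ell'-Z)\le J$. With errors measured in $L^1$, we obtain
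$$\tau=n\mathbb 1_{\mathcal E}+o(N),\qquad J=C\tau+o(N),\qquad\sum_{i\le\tau}[C-I(q_i,q_i)]=o(N).$$
Uniqueness of $p^*$ gives $\sum_{i\le\tau}|q_i-p^*|=o(N)$. Then (12) and $d\ne0$ give $\sum_{i\le\tau}(X_i-p^*)=o(N)$. Hence the predictable quadratic variation of $Z$ is $nV\mathbb 1_{\mathcal E}+o(N)$.

**Step 3: the bound on $\mathbb E[u]$.** Choose $t_N=o(N)$ such that $\mathcal F=\{\tau>t_N\}$ differs from $\mathcal E$ with vanishing probability. The event $\mathcal F$ is known at time $t_N$. So, conditionally on $\mathcal F$, the later increments of $Z$ remain martingale differences. The earlier increments sum to $o(\sqrt N)$ in $L^2$.

The martingale central limit theorem [20, Corollary 3.1] applies to bounded increments whose predictable variation is $nV(1+o(1))$ in probability. Conditionally on $\mathcal F$, the variable $\bar Z=Z/\sqrt{nV}$ therefore converges in law to $\zeta$. It is also bounded in $L^2$.

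Since $\mathcal F$ is determined by $T$, we have $\mathbb E[\omega\mid\mathcal F]=1$. Thus
$$\mathbb E[\omega\bar Z\mid\mathcal F]\le x_\xi+\mathbb E\big[e^\xi(\bar Z-x_\xi)^+-e^{-\xi}(x_\xi-\bar Z)^+\,\big|\,\mathcal F\big]\to\rho(\xi),$$
where the limit follows from (13). By Cauchy–Schwarz, replacing $\mathcal E$ by $\mathcal F$ changes $\mathbb E[u]$ by $o(\sqrt N)$. Hence $\mathbb E[u]\le(1-\varepsilon)\rho(\xi)\sqrt{nV}+o(\sqrt N)$, and (16) completes the converse.

#### 3) Achievability

Fix $\xi'\in(0,\xi)$ and write $w=w_{\xi'}$. For large $n$, we construct a $\xi$-information private procedure with $n$ queries, error probability at most $1/n$ for every target, and
$$\log(1/\delta)=nC+\rho(\xi')\sqrt{nV}+o(\sqrt n).\tag{18}$$
For (a), take $n=N$. For (b), take $n=N/(1-\varepsilon)-O(1)$, run the procedure with probability $(1-\varepsilon)/(1-1/n)$, and otherwise stop at time zero. Letting $\xi'\uparrow\xi$ then proves the theorem.

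Divide $[0,1)$ into equal intervals labelled $(z,m_1,m_2)\in[K]\times[M_1]\times[M_2]$, where $K=n^4$. First estimate the cell $z$ by $\hat z$ using Lemma 3, and then restart the clock.

Put $k=2\lceil n^{1/5}\rceil$ and $n'=\lceil n^{2/3}\rceil$. Define checkpoints $t_j=t_0+j\lceil n^{1/3}\rceil$ for $j\in[0:k]$, with $t_0$ chosen so that $t_k+n'=n-O(\log^2n)$ is the number of remaining queries. Let $t_*=t_{k/2}$. The checkpoints divide time into segments. On each segment up to $t_k$, both the composition and the nominal size equal $p^*$, rounded for that segment. All codes come from Lemma 4 with $\alpha=n^{-6}$.

**The first code.** This code carries $m_1$. It has length $t_k$, threshold $Ct_*$, and $\log M_1=Ct_*-O(k\log n)$.

Over the nominal channel, let $\nu$ be the first $j$ at which the sent codeword has $\imath_{t_j}\ge Ct_*$, with $\nu=k$ if there is none. The compositions are fixed, so the law of $\nu$ does not depend on the codeword. Mix this law with the uniform law on $[0:k]$, giving the latter weight $n^{-2}$, and call the result $\pi$. Then $\pi_j\ge n^{-3}$.

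Rounding changes the mean information density by $O(1)$ per segment. By (10), with probability $1-O(n^{-3})$,
$$\imath_{t_0}-Ct_0=O(\sqrt{n\log n}),\qquad\imath_{t_j}-\imath_{t_0}=C(t_j-t_0)+O(n^{1/3})\quad\text{for all }j.$$
The checkpoints extend a distance of order $n^{8/15}$ on each side of $t_*$. On this event, the threshold is therefore first passed at some $j\in[k]$, and
$$C(t_*-t_\nu)=\imath_{t_0}-Ct_0+O(n^{1/3}).$$
By the central limit theorem, under $\pi$ the variable $\zeta_j:=C(t_*-t_j)/\sqrt{nV}$ converges in law to $\zeta$, with bounded second moment.

By (13) and $K\pi_j\ge n$, there are positive integers $K_j$ with sum $K$ such that, uniformly in $j$,
$$K_j/K=(1+o(1))\,w(\zeta_j)\,\pi_j.\tag{19}$$
Let $\bar t=\sum_jK_jt_j/K$. Then (13) gives
$$C(t_*-\bar t)=(\rho(\xi')+o(1))\sqrt{nV}.\tag{20}$$

**The second codes.** For each $j\in[0:k]$, take a code for $m_2$ that occupies times $t_j+1,\dots,t_k+n'$. On the final segment, its composition is the rounded value of
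$$p^*+\frac{C(t_j-\bar t)}{d\,n'}=p^*+O(n^{-2/15}).$$
The nominal size on that segment is the average of these compositions with weights $K_j/K$, which is $p^*+O(1/n')$. By (12), the mean information density of code $j$ is
$$C(t_k-t_j)+Cn'+C(t_j-\bar t)+O(n^{2/5})=C(t_k+n'-\bar t)+O(n^{2/5}).$$
The main term does not depend on $j$. By Lemma 4 and (10), all these codes can have the same size, with $\log M_2=C(t_k+n'-\bar t)-O(n^{2/5})$, and nominal error probability $O(n^{-3})$. By (20), the resolution $\delta=1/(KM_1M_2)$ satisfies (18).

**The queries.** A *schedule* is a map $f:[K]\to[0:k]$ that takes each value $j$ exactly $K_j$ times. Under $f$, the interval $(z,m_1,m_2)$ is included in the queries according to the first codeword of $m_1$ up to time $t_{f(z)}$. Afterwards it follows the codeword of $m_2$ in second code number $f(z)$. Under every schedule, all query sizes are within $2\alpha$ of the nominal sizes.

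Let $\hat\jmath$ be the first checkpoint index at which some word of the first code has information density at least $Ct_*$, or $k$ if there is none. That word gives the estimate of $m_1$. With probability $n^{-2}$, decided in advance, replace $\hat\jmath$ by a uniform index.

The questioner builds the schedule causally. At time $t_j$, it selects $K_j$ cells among those not yet selected, uniformly subject to the rule that $\hat z$ is selected exactly when $j=\hat\jmath$. At the end, it decodes $m_2$ with second code number $\hat\jmath$. The total error probability is at most $n^{-9}+n^{-2}+O(n^{-3})+O(n\alpha)\le1/n$.

**Privacy.** Let $F$ be the number of schedules. Exactly $FK_j/K$ of them send a given cell to $j$. Let $r(f,\hat z,s)$ be the probability that $\hat\jmath=f(\hat z)$ when the queries of $f$ are posed and the target is $s$. Multiplying the selection probabilities gives
$$F\Pr\{f\mid S=s\}=\sum_{\hat z}\Pr\{\hat z\mid S=s\}\;r(f,\hat z,s)\,\frac K{K_{f(\hat z)}}.$$

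Let $z$ be the cell of $s$. The terms with $\hat z\ne z$ total at most $n^{-9}K=n^{-5}$. For $\hat z=z$, the event $\hat\jmath=f(z)$ involves only the responses up to time $t_{f(z)}$, and until then the target follows the first code. By Lemma 4 and the coupling with the nominal channel,
$$r(f,z,s)=\pi_{f(z)}+O(n\alpha)=(1+o(1))\,\pi_{f(z)}.$$
Hence, by (19), uniformly in $f$ and $s$,
$$F\Pr\{f\mid S=s\}=\frac{1+o(1)}{w(\zeta_{f(z)})}.$$
By (19) again, the average of this expression over $s$ is $1+o(1)$. The posterior density given $f$ therefore lies between $e^{-\xi'-o(1)}$ and $e^{\xi'+o(1)}$. Since $T$ is a function of $f$ and $\xi'<\xi$, the procedure is $\xi$-information private for large $n$. ∎
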